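# The Optimal Rate of Combinatorial Multi-Access Coded Caching with Private Caches, within a Factor Linear in the Access Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the combinatorial multi-access plus private (CMAP) network, there is one user for every $r$-subset of $\Lambda$ access caches, and each user also owns a private cache. We determine the optimal worst-case rate of this network within a factor of $e(r+1)+4$. The result covers arbitrary placement and delivery, all numbers of caches and files, and all cache sizes. When the private caches exceed an explicit threshold, the factor is at most $25$ for every $r$. Far above the threshold, and for large libraries, our bound on the factor tends to $2$. The scheme divides each file between the two kinds of caches. It regards the access part as a list of polynomials and stores their derivatives along noncommuting directions. We also find the exact optimal rate of linear delivery for placements made of fixed file-wise MDS layers, in the limit of many caches with at least as many files as users. All rates are limits for large file size.

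**Index Terms**—Coded caching, combinatorial multi-access network, private caches, coded placement, order optimality.

## I. Introduction

In coded caching, a server fills caches before the demands are known and later serves all users with one broadcast. Maddah-Ali and Niesen (MAN) [1] posed the problem for users with dedicated caches. For that network, Yu, Maddah-Ali and Avestimehr [2] determined the optimal rate within a factor of $2.00884$, and within $2$ for large libraries, with no restriction on the placement.

Less is known when a user reads several caches [3]. In the combinatorial multi-access coded caching (CMACC) network of Muralidhar, Katyal and Rajan [4], every $r$-subset of the caches is read by one user. Brunero and Elia [5] proved that the scheme of [4] is optimal under uncoded placement when there are at least as many files as users. Namboodiri and Rajan [6] improved on it with coded placement. Under the same condition on the files, they proved a gap of $21$ to the optimum for $r=2$, and they observed numerically that their gap grows with $r$.

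Singh, Mahesh and Rajan [7] added a private cache at each user, which gives the CMAP network. They constructed a scheme for one private cache size and proved a cut-set bound. They also placed the optimal uncoded rate between the rates of a dedicated network and a CMACC network with the same memory per user. Their later paper [8] covers a further class of parameters. These bounds can be very far apart, as Section V shows. They leave open how the two memories together determine the rate.

We answer this question up to a factor linear in $r$, and up to an absolute constant when the private caches are not too small.

### A. Our Contributions

- We give a scheme with an explicit rate $R_S$ for all parameters (Theorem 1). Without private caches, its rate is at most $\binom{N/M_a-1}{r}$ for every $\Lambda$. Here $N$ is the number of files and $M_a<N/r$ is the size of an access cache.
- We prove that $R_S$ is within a factor of $e(r+1)+4$ of the information-theoretic optimum. We also prove a factor of $25$, for every $r$, when the private memory exceeds an explicit threshold (Theorem 2).
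- For large libraries, the first factor improves to $r+1$. The second tends to $2$ far above the threshold (Theorem 3).
- For placements made of fixed file-wise MDS layers, we find the exact optimal rate of linear delivery as $\Lambda\to\infty$, with at least as many files as users (Theorem 4). This needs a converse that is $r+1$ times stronger, on the access layers, than the entropy bound.

Several ingredients are known. Files were divided between shared and private caches in [9], where a user reads one shared cache. The entropy arguments in Proposition 1 are those used for dedicated caches in [2], [10], and cuts consisting of all users of a set of caches appear in [6]. The operators of Section II-C are classical in the theory of iterated integrals and free Lie algebras [11], [12].

*Organization of the paper:* Section II gives the model and preliminaries. Section III states the results for arbitrary placement, and Section IV proves them. Section V compares rates numerically. Section VI treats MDS placements, and Section VII concludes.

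*Notation:* We write $[a,b]$ for an interval of integers, or of reals when the variable is real, and $x^+=\max(x,0)$. For real $x$, $\binom{x}{k}=x(x-1)\cdots(x-k+1)/k!$. Also $H_r=\sum_{i=1}^r 1/i$.

## II. System Model and Preliminaries

### A. System Model

A server holds $N$ independent files $W_1,\dots,W_N$, each uniform on $B$ bits. There are $\Lambda$ access caches of size $M_aB$ bits. The $K=\binom{\Lambda}{r}$ users are indexed by the $r$-subsets $\mathcal U\subseteq[1,\Lambda]$, where $1\le r\le\Lambda$. User $\mathcal U$ reads the access caches in $\mathcal U$ and its own private cache of size $M_pB$ bits.

1. *Placement phase:* Each cache is filled with an arbitrary function of the library.
2. *Delivery phase:* The demand vector $(d_{\mathcal U})$ becomes known to everyone, and the server broadcasts a message $X$ of at most $RB$ bits. Each user $\mathcal U$ must recover $W_{d_{\mathcal U}}$ from $X$ and its caches.

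**Definition 1.** The optimal rate $R^*=R^*(M_a,M_p)$ is the infimum of the rates $R$ for which, for all large $B$, some placement allows every demand vector to be served.

We do not assume $N\ge K$. Throughout,
$$\mu=\frac{M_a}{N},\qquad \nu=\frac{M_p}{N},\qquad J=\min(K,N),\qquad \varepsilon=1-r\mu-\nu .$$

### B. MAN Scheme for Dedicated and CMACC Networks

For $M_p=0$ and integer $t=\Lambda\mu$, the scheme of [4] has rate
$$\binom{\Lambda}{t+r}\Big/\binom{\Lambda}{t}. \tag{1}$$
The case $r=1$ is the MAN scheme. The private caches of a CMAP network form by themselves a CMACC network with $K$ caches and access degree $1$.

### C. Words and Derivations

A word is a finite sequence of letters. We write $|\varphi|$ for its length, $\emptyset$ for the empty word, and $\psi\chi$ for concatenation.

Fix a finite field $\mathbb F$ and an integer $\ell\ge r$. Let $\mathcal P$ be the polynomial ring over $\mathbb F$ in commuting variables $x_\varphi$, one for each word $\varphi$ over $[1,\Lambda]$ with $1\le|\varphi|\le\ell$. Put $x_\emptyset=1$ and give $x_\varphi$ degree $|\varphi|$. Let $\mathcal P_t$ be the space of homogeneous polynomials of degree $t$, with $\mathcal P_t=0$ for $t<0$. Its dimension $p_t$ grows at most polynomially in $t$, and $p_0=1$.

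For $j\in[1,\Lambda]$ define
$$D_j=\sum_{|\chi|<\ell}x_\chi\,\frac{\partial}{\partial x_{j\chi}} .$$
This operator maps $\mathcal P_t$ to $\mathcal P_{t-1}$ and obeys the product rule
$$D_j(xh)=(D_jx)h+x\,D_jh. \tag{2}$$

For $\psi=j_1\cdots j_m$, let $D_\psi=D_{j_m}\circ\cdots\circ D_{j_1}$, so that the first letter acts first. Let $D_\emptyset$ be the identity. Then
$$D_\psi x_\varphi=\begin{cases}x_\chi&\text{if }\varphi=\psi\chi,\\ 0&\text{if $\psi$ is not a prefix of $\varphi$.}\end{cases}\tag{3}$$
Repeated use of (2) gives
$$D_\psi(xh)=\sum_{I\subseteq[1,m]}(D_{\psi|I^c}\,x)(D_{\psi|I}\,h), \tag{4}$$
where $\psi|I$ is the subword in the positions $I$. Equations (2) and (4) also hold for a tuple $h$ of polynomials, with all operations applied componentwise.

## III. Main Results

Proposition 1 gives the lower bounds, and Theorem 1 gives the achievable rate. Theorems 2 and 3 compare them.

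For $s\ge1$, let $q_s$ be the least integer $q\ge r$ with $\binom qr\ge s$, and put
$$A_s=q_s\mu+s\nu .$$
For $s\le K$, the number $NA_s$ is the least total size, in files, of the caches read by $s$ users.

**Proposition 1.** *For every CMAP network,*
$$R^*\ge\max_{1\le s\le J}s(1-A_s)^+ \tag{5}$$
*and*
$$R^*\ge\sum_{s=1}^{J}\Big(1-\frac{N}{N-s+1}A_s\Big)^+ . \tag{6}$$

*Proof.* Order the users by their largest element, breaking ties arbitrarily. The first $s$ users read only the access caches in $[1,q_s]$. Let $\mathcal Z_s$ be the contents of all caches that they read, so $H(\mathcal Z_s)\le NA_sB$. Let the first $J$ users demand distinct files $d_1,\dots,d_J$. We average over all such choices.

Decodability gives $RB\ge H(W_{d_1},\dots,W_{d_s}\mid\mathcal Z_s)$. By Han's inequality [13, Theorem 17.6.1], the average of the right side is at least
$$\frac sN H(W_1,\dots,W_N\mid\mathcal Z_s)\ge sB(1-A_s).$$
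This proves (5).

Write $W_{<s}=(W_{d_1},\dots,W_{d_{s-1}})$. Since user $s$ decodes its file,
$$H(X\mid\mathcal Z_{s-1},W_{<s})\ge H(X\mid\mathcal Z_s,W_{<s})=H(W_{d_s}\mid\mathcal Z_s,W_{<s})+H(X\mid\mathcal Z_s,W_{<s+1}).$$
Summing over $s$ gives $RB\ge\sum_sH(W_{d_s}\mid\mathcal Z_s,W_{<s})$.

Fix $d_1,\dots,d_{s-1}$. Given $\mathcal Z_s$ and $W_{<s}$, the other $N-s+1$ files have joint entropy at least $(N-s+1)B-NA_sB$. By subadditivity, the average over $d_s$ of the $s$th term is at least $B(1-NA_s/(N-s+1))$. It is also nonnegative, which proves (6). ∎

For $a,\beta\ge0$ define
$$f(a)=\frac1{r!}\prod_{i=0}^r(a-i)^+,\qquad g(\beta,\nu)=(\beta-\nu)^+\min\Big(J,\frac\beta\nu\Big),$$
with $g(\beta,0)=J\beta$. Thus $f(a)=0$ for $a\le r$, and
$$f(a)=a\binom{a-1}{r}=(r+1)\binom a{r+1}\qquad(a\ge r).$$

**Theorem 1 (Achievability).** *For all $\Lambda,r,N$ and all $\mu,\nu\ge0$,*
$$R^*\le R_S(\mu,\nu):=\inf_{a\ge0,\ a\mu\le1}\big\{\mu f(a)+g(1-a\mu,\nu)\big\}. \tag{7}$$

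*Proof.* See Section IV-A. ∎

In (7), a fraction $a\mu$ of each file is assigned to the access caches and the rest to the private caches. If $\varepsilon\le0$, then $R_S=0$. For the comparisons with the lower bounds we therefore assume $\varepsilon>0$.

Let $s^*$ be the largest $s\le J$ with $A_s\le1$. It is the largest number of users, up to $J$, whose caches have total size at most that of the library. Their private caches account for a fraction $s^*\nu$ of the library size. Put
$$\kappa_r=(r+1)\Big(1+\frac1r\Big)^r<e(r+1),\qquad \tau_r=\frac{1+\ln(r+1)}{r+1},$$
and, when $\nu>0$, put $\theta=\tau_r/(s^*\nu)$.

**Theorem 2 (Order optimality).** *Let $\varepsilon>0$. For all $\Lambda$, $r$ and $N$,*
$$R^*\le R_S\le(\kappa_r+4)\,R^*. \tag{8}$$
*If $\nu>0$, then also*
$$R_S\le\big(1+4(1+\theta)(1+2\theta)\big)R^*. \tag{9}$$
*In particular, $R_S\le25R^*$ whenever $s^*\nu\ge\tau_r$.*

**Theorem 3 (Large libraries).** *Fix $\Lambda,r,\mu,\nu$ with $\varepsilon>0$, take $J=K$, and let $R_\infty=\liminf_{N\to\infty}R^*(\mu N,\nu N)$.*

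1. *We have $R_S\le(r+1)R_\infty$.*
2. *If $\nu>0$, then $R_S\le2(1+\theta)(1+2\theta)R_\infty$.*
3. *If $\Lambda\mu+K\nu>1$, then*
$$R_S\big((r+1)^{1/r}\mu,\,2\nu\big)\le R_\infty\le R_S(\mu,\nu).$$
4. *If $\Lambda\mu+K\nu\le1$, then $R_\infty=K-r\binom{\Lambda+1}{r+1}\mu-\binom{K+1}2\nu$.*

*Proof of Theorems 2 and 3.* See Section IV-B. ∎

**Remark 1.** The threshold on the private memory is low. Suppose that $1/\nu\le\min(J,\binom qr)$ for an integer $q$ with $q\mu\le1-\delta$, where $0<\delta\le1$. Then
$$s^*\ge\max(1,\lfloor\delta/\nu\rfloor)\ge\frac{\delta}{2\nu},$$
so $\theta\le2\tau_r/\delta$. For fixed $\delta$, the factor in Theorem 3(2) therefore tends to $2$ as $r\to\infty$. This includes private caches for which $M_p/N$ is exponentially small in $r$.

**Remark 2.** The factor $(r+1)^{1/r}$ in Theorem 3(3) tends to $1$. In that regime, for large $r$, the scheme matches the rate of any other scheme using a vanishing fraction of extra access memory and twice the private memory.

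The plots in [7] suggest that the CMAP network behaves like a dedicated network when users see most of the library. With coded placement, this holds uniformly in the size of the network.

**Corollary 1.** *If $0<\varepsilon<1$, then for all $\Lambda$ and $N$,*
$$\varepsilon\le R^*\le\varepsilon\exp\Big(\frac{(r+1)H_r\,\varepsilon}{1-\varepsilon}\Big).$$

*Proof.* The lower bound is (5) with $s=1$. One of $\mu,\nu$ is at least $(1-\varepsilon)/(r+1)$. If it is $\nu$, take $a=r$ in (7), which gives at most $\varepsilon(1+\varepsilon/\nu)$. If it is $\mu$, take $a=r+\varepsilon/\mu$, which gives $\varepsilon\prod_{i=1}^r(1+\varepsilon/(i\mu))\le\varepsilon e^{H_r\varepsilon/\mu}$. ∎

## IV. Achievability and Gap to the Lower Bound

### A. Achievability Scheme

The main step concerns the access caches alone.

**Proposition 2.** *Let $a>r$ be real, $M_a=N/a$ and $M_p=0$. For all $\Lambda$ and $N$, we have $R^*\le\binom{a-1}r$.*

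We first show the mechanism on a small case.

**Example 1.** Let $\Lambda=4$ and $r=\ell=2$, so that
$$D_i=\frac{\partial}{\partial x_i}+\sum_jx_j\frac{\partial}{\partial x_{ij}} .$$
Each file is a pair of polynomials, and cache $i$ stores the image under $D_i$ of every polynomial in the library. Call the two polynomials demanded by user $\{i,j\}$ $u_{ij}$ and $u_{ji}$. The server sends $X=\sum_{i\ne j}x_{ij}u_{ij}$.

User $\{1,2\}$ computes
$$D_2D_1X=u_{12}+\sum_{j\ne1}x_jD_2u_{1j}+\sum_{j\ne2}x_jD_1u_{2j}+\sum_{i\ne j}x_{ij}D_2D_1u_{ij}.$$
Caches $1$ and $2$ determine all three sums, so the user obtains $u_{12}$. Applying the operators in the other order gives $u_{21}$. With commuting derivatives, the second order would give nothing new.

In general, a user obtains one subfile for each word of length at most $\ell$ that uses exactly its $r$ caches.

*Proof of Proposition 2.* We use tuples of polynomials whose degrees are mixed so as to fix the memory ratio. Let $m_0=1$ and $m_{k+1}=\lceil am_k\rceil$. Define
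$$\mathcal H_t=\bigoplus_{k\ge0}(\mathcal P_{t-k})^{m_k},\qquad \eta_t=\dim\mathcal H_t=\sum_{k=0}^tm_kp_{t-k}.$$
Then $D_j$ maps $\mathcal H_t$ to $\mathcal H_{t-1}$, and multiplication by $x_\varphi$ maps $\mathcal H_t$ to $\mathcal H_{t+|\varphi|}$. Since $m_{k+1}\ge am_k$,
$$\eta_t\ge a\,\eta_{t-1}. \tag{10}$$

The sequence $m_k/a^k$ is nondecreasing, with increments at most $a^{-k-1}$. It therefore has a finite positive limit $m_\infty$. By monotone convergence, $\eta_t/a^t\to m_\infty\sum_ip_ia^{-i}$. This limit is finite because $a>1$ and $p_i$ grows at most polynomially. Hence, for each fixed $i$,
$$\eta_{T-i}/\eta_T\to a^{-i}\qquad(T\to\infty). \tag{11}$$

Let $\mathcal W_\ell$ be the set of words over $[1,r]$ of length at most $\ell$ that contain every letter. For $\mathcal U=\{j_1<\dots<j_r\}$ and a word $w$ over $[1,r]$, let $\mathcal U(w)$ be obtained by replacing each letter $i$ with $j_i$. Take $\mathbb F=\mathbb F_2$ and $T>\ell$.

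*Placement phase:* A file has $F=\sum_{w\in\mathcal W_\ell}\eta_{T-|w|}$ symbols, arranged as
$$W_n=(W_{n,w}:w\in\mathcal W_\ell),\qquad W_{n,w}\in\mathcal H_{T-|w|}.$$
Access cache $j$ stores
$$Z_j=(D_jW_{n,w}:n\in[1,N],\ w\in\mathcal W_\ell).$$
By (10), this is at most $NF/a$ symbols.

*Delivery phase:* The server sends
$$X=\sum_{\mathcal U}\ \sum_{w\in\mathcal W_\ell}x_{\mathcal U(w)}\,W_{d_{\mathcal U},w}\ \in\mathcal H_T .$$

*Decodability:* Fix a user $\mathcal U$ and $w\in\mathcal W_\ell$, and put $\psi=\mathcal U(w)$. The user computes $D_\psi X$ and expands it by (4).

If $I\ne\emptyset$, the word $\psi|I$ starts with some $j\in\mathcal U$. Every $D_{\psi|I}W_{n,w'}$ is then a known linear function of $D_jW_{n,w'}$, which is in cache $j$. The user subtracts all these terms and is left with
$$\sum_{\mathcal U'}\ \sum_{w'\in\mathcal W_\ell}\big(D_\psi x_{\mathcal U'(w')}\big)W_{d_{\mathcal U'},w'} .$$

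By (3), a term survives only if $\psi$ is a prefix of $\mathcal U'(w')$. As $\psi$ contains every element of $\mathcal U$, this forces $\mathcal U'=\mathcal U$. The remainder is therefore
$$W_{d_{\mathcal U},w}+\sum_{u\ne\emptyset,\ |wu|\le\ell}x_{\mathcal U(u)}\,W_{d_{\mathcal U},wu}.$$
The user recovers all its subfiles by working from the longest words to the shortest.

*Performance:* By (11), as $T\to\infty$ the rate $\eta_T/F$ tends to $\big(\sum_{w\in\mathcal W_\ell}a^{-|w|}\big)^{-1}$.

A word containing all $r$ letters is specified by two choices. The first is the order in which the letters first appear. The second is, for each $i$, the word that follows the $i$th new letter and uses only the $i$ letters seen so far. Thus
$$\lim_{\ell\to\infty}\sum_{w\in\mathcal W_\ell}a^{-|w|}=r!\prod_{i=1}^r\frac{1/a}{1-i/a}=\binom{a-1}r^{-1}.$$
Choose $\ell$ large and then $T$ large. For large $B$, apply the scheme to blocks of $F$ bits. The fewer than $F$ leftover bits of each requested file are sent directly. ∎

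*Proof of Theorem 1.* Divide each file into parts of relative sizes $a\mu$ and $\beta=1-a\mu$, and serve the parts separately. Rounding changes the rate by $o(1)$ as $B\to\infty$.

The first part uses the access caches. If $a\le r$, a $[\Lambda,r]$ MDS code lets every user recover it without any transmission. If $a>r$, Proposition 2 delivers it at rate $a\mu\binom{a-1}r=\mu f(a)$.

The second part uses the private caches, and costs nothing if $\beta\le\nu$. Otherwise there are two options. All users can store the same $\nu B$ bits of it from each file, which gives rate $J(\beta-\nu)$. If $\nu>0$, we can instead use Proposition 2 with $K$ caches, access degree $1$ and parameter $\beta/\nu$. This gives rate $\beta(\beta/\nu-1)$. The smaller of the two rates is $g(\beta,\nu)$. ∎

### B. Gap to the Lower Bound

We first show that the lower bounds split between the two kinds of caches in the same way as the scheme does.

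**Lemma 1.** *There is a real $a\in[r,q_J]$ such that $\beta=1-a\mu$ satisfies $\beta\ge s^*\nu$ and*
$$(1-A_s)^+=\mu(a-q_s)^++(\beta-s\nu)^+\qquad(1\le s\le J). \tag{12}$$
*If $s^*<J$, then also $\beta\le(s^*+1)\nu$.*

*Proof.* If $\mu=0$, take $a=r$; all claims are immediate. Let $\mu>0$. If $s^*=J$, take $a=q_J$. Otherwise take
$$a=\max\Big(q_{s^*},\ \frac{1-(s^*+1)\nu}{\mu}\Big).$$
In both cases $a\ge q_{s^*}$, and $A_{s^*}\le1$ gives $\beta\ge s^*\nu$. If $s^*<J$, then $\beta\le(s^*+1)\nu$ by construction, and $A_{s^*+1}>1$ gives $a\le q_{s^*+1}$.

Now $1-A_s=\mu(a-q_s)+(\beta-s\nu)$. Both terms are nonnegative for $s\le s^*$, and both are nonpositive for $s>s^*$. This proves (12). ∎

**Lemma 2.** *For real $a\in[r,q_J]$,*
$$f(a)\le\kappa_r\max_{s\le J}s(a-q_s)^+,\qquad f(a)\le(r+1)\sum_{s\le J}(a-q_s)^+. \tag{13}$$
*For $\beta\ge\nu$,*
$$g(\beta,\nu)\le4\max_{s\le J}s(\beta-s\nu)^+,\qquad g(\beta,\nu)\le2\sum_{s\le J}(\beta-s\nu)^+. \tag{14}$$

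*Proof.* Since $a\le q_J$, the terms with $s>J$ in (13) would vanish, so we may let $s$ range over all positive integers. On $[r,\infty)$, the function $f$ is a product of nonnegative increasing linear functions and is therefore convex.

*The sum in (13).* Exactly $\binom{q-1}{r-1}$ values of $s$ have $q_s=q$. For integer $a$,
$$\sum_{q\ge r}\binom{q-1}{r-1}(a-q)^+=\binom a{r+1},$$
as one sees by sorting the $(r+1)$-subsets of $[1,a]$ by their second largest element. The inequality is thus an equality at integers. Its right side is linear between consecutive integers, so convexity proves it for all $a$.

*The maximum in (13).* Put $b=1+1/r$, and for $q\ge r-1$ put
$$a_q=b(q+1)-1,\qquad P_q(a)=\binom qr(a-q).$$
Then $a_{r-1}=r$, and direct substitution gives
$$P_q(a_q)=P_{q+1}(a_q)=b\binom{q+1}{r+1}.$$
For $0\le i\le r$ we have $0\le a_q-i\le b(q+1-i)$. Hence
$$f(a_q)\le(r+1)b^{r+1}\binom{q+1}{r+1}=\kappa_rP_q(a_q).$$
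For each $q\ge r$, the inequality $f\le\kappa_rP_q$ therefore holds at both ends of $[a_{q-1},a_q]$. By convexity it holds on the whole interval. These intervals cover $[r,\infty)$, and $P_q(a)=s(a-q_s)$ for $s=\binom qr$.

*The bounds (14).* If $\nu>0$ and $\beta\le J\nu$, apply (13) with access degree $1$ and $a=\beta/\nu$. In that case $q_s=s$ and $\kappa_1=4$.

Otherwise $\beta\ge J\nu$, so $g(\beta,\nu)=J(\beta-\nu)$ and
$$\beta-\frac{J+1}2\,\nu\ge\frac{\beta-\nu}2 .$$
The sum in (14) is $J$ times the left side. The term $s=\lceil J/2\rceil$ of the maximum is at least $J/2$ times the left side. Both bounds follow. ∎

To remove the dependence on $r$, we move a small part of each file from the access caches to the private caches. This helps because $f$ falls quickly:
$$f(a/c)\le c^{-(r+1)}f(a)\qquad(c\ge1). \tag{15}$$
Inequality (15) holds factor by factor.

**Lemma 3.** *Let $\nu>0$, and take $a,\beta$ from Lemma 1. If $s^*\ge2$, then*
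$$R_S\le\frac{\mu f(a)}{\kappa_r}+(1+\theta)(1+2\theta)\,g(\beta,\nu). \tag{16}$$
*If $s^*=1$, then $R_S\le2(1+\theta)\varepsilon$.*

*Proof.* Let $s^*\ge2$, and use $a/c$ in (7) with $c=\kappa_r^{1/(r+1)}$. By (15), the access part costs at most $\mu f(a)/\kappa_r$. The private part has size
$$\beta'=\beta+a\mu(1-1/c)\le\beta+\ln c\le\beta+\tau_r .$$
Since $\beta\ge s^*\nu$ and $\beta-\nu\ge s^*\nu/2$,
$$\frac{g(\beta',\nu)}{g(\beta,\nu)}\le\frac{\beta'}{\beta}\cdot\frac{\beta'-\nu}{\beta-\nu}\le(1+\theta)(1+2\theta).$$
This proves (16).

Let $s^*=1$. Taking $a=r$ in (7) gives $R_S\le\varepsilon\min(J,1+\varepsilon/\nu)$, which suffices if $J=1$. If $J\ge2$, then $A_2>1$, that is, $\varepsilon<\mu+\nu$. Also $\mu<1/r\le2\tau_r=2\theta\nu$. Hence $1+\varepsilon/\nu\le2+2\theta$. ∎

*Proof of Theorem 2.* Take $a,\beta$ from Lemma 1. By (5) and (12), each of
$$\mu\max_{s\le J}s(a-q_s)^+\qquad\text{and}\qquad\max_{s\le J}s(\beta-s\nu)^+$$
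is at most $R^*$. Lemma 2 now gives $\mu f(a)\le\kappa_rR^*$ and $g(\beta,\nu)\le4R^*$. Adding these proves (8). Substituting them in (16) proves (9) for $s^*\ge2$. For $s^*=1$, use Lemma 3 and $\varepsilon\le R^*$. ∎

*Proof of Theorem 3.* Let $N\to\infty$ in (6) and use (12). This gives
$$R_\infty\ge\sum_{s=1}^K(1-A_s)^+=L_a+L_p,$$
where
$$L_a=\mu\sum_{s=1}^K(a-q_s)^+,\qquad L_p=\sum_{s=1}^K(\beta-s\nu)^+.$$
By Lemma 2, $\mu f(a)\le(r+1)L_a$ and $g(\beta,\nu)\le2L_p$. This proves part 1. Part 2 follows from Lemma 3, because $\kappa_r\ge r+1$ and $\varepsilon\le R_\infty$.

In part 3 we have $s^*<K$, so $\beta\le K\nu$. It follows that $g(\beta,2\nu)\le g(\beta,\nu)/2\le L_p$. With $c=(r+1)^{1/r}$, inequality (15) gives $c\mu f(a/c)\le L_a$. Using $a/c$ in the definition of $R_S(c\mu,2\nu)$ proves the left inequality. The right inequality is Theorem 1.

In part 4 every $A_s$ with $s\le K$ is at most $1$. Also $\sum_{s\le K}q_s=r\binom{\Lambda+1}{r+1}$, so the lower bound equals the stated value. To achieve it, use (1) with $t=1$ on a fraction $\Lambda\mu$ of each file. Use the MAN scheme with $t=1$ on a fraction $K\nu$, and send the rest directly. The rate is
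$$\mu\binom\Lambda{r+1}+\nu\binom K2+K(1-\Lambda\mu-K\nu),$$
which simplifies to the same value. ∎

## V. Numerical Comparison

In this section $N\to\infty$ and then $\Lambda\to\infty$, so that (1) tends to $(1/\mu-1)^r$.

Take $r=4$, $\mu=1/16$ and $\nu=1/1000$. Proposition 1 of [7] places the optimal uncoded rate between about $2.98$ and $5.0\times10^4$. Our bounds, which cover arbitrary placement, give
$$77.5\le R_\infty\le219 .$$
The lower value comes from (6), where $s^*=312$. The upper value comes from $a=10$ in (7).

Table I shows the case $M_p=0$ and $M_a=N/(2r)$. Here Scheme 1 of [6] has limiting rate $(2^{1/r}-1)^{-r}$. Its ratio to $\binom{2r-1}r$ grows faster than exponentially in $r$. Thus Theorem 2 could not hold with the schemes of [4] or [6] in place of Proposition 2.

**Table I.** Limiting rates for $M_a=N/(2r)$ and $M_p=0$.

| $r$ | Uncoded optimum [4], [5] | Scheme 1 of [6] | Proposition 2 | Lower bound (6) |
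|---|---|---|---|---|
| 2 | 9 | 5.83 | 3 | 1 |
| 3 | 125 | 56.9 | 10 | 2.5 |
| 4 | 2401 | 780 | 35 | 7 |
| 6 | $1.77\times10^6$ | $2.96\times10^5$ | 462 | 66 |
| 8 | $2.56\times10^9$ | $2.22\times10^8$ | 6435 | 715 |

## VI. Optimality under MDS Placement

We now close the gap for a class of linear schemes. In this section a file consists of $B$ symbols of a finite field.

**Definition 2.** A *profile* is a finite list of layers. Layer $b$ has a rational size $\lambda_b>0$, where $\sum_b\lambda_b=1$. It also has a type, access or private, and an integer $k_b\ge r_b$. Here $r_b=r$ for access layers and $r_b=1$ for private layers.

A *layered MDS placement* with this profile cuts each file into layers of $\lambda_bB$ symbols and satisfies three conditions:

- For every file, each cache of the type of layer $b$ stores at most $\lambda_bB/k_b$ linear combinations of that layer.
- The combinations stored for that layer by any $k_b$ such caches are linearly independent.
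- Nothing else is stored.

For example, one may encode layer $b$ with an MDS code of dimension $k_b$ and give one coded block to each cache of its type. The class does not contain the placements of [1], [4] with $t>1$.

**Theorem 4.** *Fix $r$ and a profile, and let $N\ge K$. Let $R_{\rm MDS}$ be the infimum of the worst-case rate over all finite fields, file sizes, layered MDS placements with this profile, and linear delivery schemes. Delivery may code across layers. Put $s_b=\binom{k_b}{r_b}$ and*
$$\rho=\sum_b\lambda_b\binom{k_b-1}{r_b}.$$
*If $\Lambda>2r$ and $K\ge\max_bs_b$, then*
$$\rho-\frac r{\Lambda-r}\sum_bk_bs_b\le R_{\rm MDS}\le\rho .$$
*In particular, $R_{\rm MDS}\to\rho$ as $\Lambda\to\infty$.*

### A. Achievability

We serve each layer separately. A private layer is the case of $K$ caches and access degree $1$, so it suffices to treat an access layer. Write $a=k_b$. If $a=r$, an ordinary MDS code gives rate zero.

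Let $a>r$. We modify the scheme of Proposition 2 so that any $a$ caches are independent. Since $a$ is an integer, $m_k=a^k$. We can therefore index the components of $h\in\mathcal H_t$ by words $z$ over $[1,a]$, with $h_z\in\mathcal P_{t-|z|}$.

Over a large enough field, choose distinct elements $\gamma_j$, one for each cache. Replace $D_j$ on $\mathcal H_t$ by
$$(\widetilde D_jh)_z=D_jh_z+\sum_{i=1}^a\gamma_j^{\,i-1}h_{iz}.$$
This operator maps $\mathcal H_t$ to $\mathcal H_{t-1}$ and satisfies $\widetilde D_j(xh)=(D_jx)h+x\widetilde D_jh$. So (4) holds with $\widetilde D$ acting on $h$. The memory, decodability and rate are unchanged.

For a set $Q$ of $a$ caches, the map $h\mapsto(\widetilde D_jh)_{j\in Q}$ is onto $(\mathcal H_{t-1})^a$. To see this, prescribe the images and put $h_\emptyset=0$. Once $h_z$ is known, the equations indexed by $z$ form an invertible Vandermonde system for $h_{1z},\dots,h_{az}$. We solve these systems in order of increasing $|z|$.

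The stored combinations are therefore independent. Choosing $B$ so that every layer consists of whole blocks proves $R_{\rm MDS}\le\rho$.

### B. Converse

The idea is that a linear decoder needs at most one file's worth of information from each of its caches. The part of a cache that is used during one delivery is therefore small. It contains almost nothing that is supported on a few random files of other users.

*Setup.* Fix a demand vector with distinct files. Set the unrequested files to zero, and name each remaining file after its user. Write $c\sim\mathcal U$ if user $\mathcal U$ reads cache $c$, of either type. Let $\deg c$ be the number of such users. We use the following spaces of linear forms:

- $F_{\mathcal U,b}$ consists of the forms on layer $b$ of the file of $\mathcal U$.
- $V_c=\bigoplus_{\mathcal U,b}V_{c,\mathcal U,b}$ is spanned by the contents of cache $c$, where $V_{c,\mathcal U,b}\subseteq F_{\mathcal U,b}$.
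- $\mathcal L$ is spanned by the transmitted forms, so $\dim\mathcal L\le RB$.

Choose a complement $G_{\mathcal U,b}$ of $\sum_{c\sim\mathcal U}V_{c,\mathcal U,b}$ in $F_{\mathcal U,b}$. Its dimension is at least $\lambda_bB(1-r_b/k_b)$. Put $G_{\mathcal U}=\bigoplus_bG_{\mathcal U,b}$.

A linear form that is determined by other linear forms lies in their span. Decodability therefore gives linear maps $y_{\mathcal U}:G_{\mathcal U}\to\mathcal L$ and $v_{\mathcal U,c}:G_{\mathcal U}\to V_c$ with
$$\xi=y_{\mathcal U}(\xi)+\sum_{c\sim\mathcal U}v_{\mathcal U,c}(\xi)\qquad(\xi\in G_{\mathcal U}). \tag{17}$$

The space $M_c=\sum_{\mathcal U\sim c}v_{\mathcal U,c}(G_{\mathcal U})$ has dimension at most $B\deg c$. Let $M_{c,b}$ be its projection onto $\bigoplus_{\mathcal U\not\sim c}F_{\mathcal U,b}$. Fix an information set $I_{c,b}$ for $M_{c,b}$, that is, a set of $\dim M_{c,b}$ coordinates on which only the zero vector of $M_{c,b}$ vanishes.

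*A random family of users.* Number the layers so that $s_1\ge s_2\ge\cdots$. Take the order of users from Proposition 1, and apply a uniformly random permutation to the access caches. Let $\mathcal S_b$ be the image of the first $s_b$ users, so $\mathcal S_1\supseteq\mathcal S_2\supseteq\cdots$.

Let $\mathcal C_b$ be the set of caches of the type of layer $b$ that are read by users in $\mathcal S_b$. Then $|\mathcal C_b|=k_b$. Define
$$G=\bigoplus_b\bigoplus_{\mathcal U\in\mathcal S_b}G_{\mathcal U,b},\qquad \Phi:G\to\mathcal L,\quad\Phi(\xi)=\sum_{\mathcal U}y_{\mathcal U}(\xi_{\mathcal U}).$$
Since $s_b(1-r_b/k_b)=\binom{k_b-1}{r_b}$, we have $\dim G\ge\rho B$.

Call a triple $(b,c,i)$ *exceptional* if $c\in\mathcal C_b$ and $i\in I_{c,b}$ is a coordinate of the file of a user in $\mathcal S_b$. Let $E$ be the number of exceptional triples.

*Claim:* $\dim\ker\Phi\le E$.

For $\xi\in G$, put $u_c=\sum_{\mathcal U\sim c}v_{\mathcal U,c}(\xi_{\mathcal U})\in M_c$. Suppose that $\Phi(\xi)=0$, and that coordinate $i$ of $u_c$ vanishes for every exceptional triple $(b,c,i)$. These are $E$ linear conditions on $\ker\Phi$, so it suffices to prove $\xi=0$.

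If $\xi\ne0$, let $b$ be the first layer in which $\xi$ has a nonzero component. Since the sets of users are nested, $\xi_{\mathcal U}=0$ for $\mathcal U\notin\mathcal S_b$. Sum (17) over the users and take the component in $F_{\mathcal U,b}$. This gives
$$\xi_{\mathcal U,b}=\sum_{c\in\mathcal C_b}(u_c)_{\mathcal U,b},\qquad(u_c)_{\mathcal U,b}\in V_{c,\mathcal U,b}. \tag{18}$$

For $\mathcal U\notin\mathcal S_b$, the left side is zero. The $k_b$ spaces on the right are independent, so every summand is zero. Together with the conditions at the exceptional triples, this shows that $u_c$ vanishes on all of $I_{c,b}$, for each $c\in\mathcal C_b$.

By the choice of $I_{c,b}$, we get $(u_c)_{\mathcal U,b}=0$ whenever $\mathcal U\not\sim c$. Now (18) puts $\xi_{\mathcal U,b}$ in $\sum_{c\sim\mathcal U}V_{c,\mathcal U,b}$. It also lies in the complement $G_{\mathcal U,b}$, so it is zero for every $\mathcal U$. This contradicts the choice of $b$ and proves the claim.

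*Counting exceptional triples.* Fix $b$. Each member of $\mathcal C_b$ is the image of a fixed cache; condition on that image being $c$.

If $c$ is an access cache, each user of $\mathcal S_b$ that does not read $c$ is uniform among $\binom{\Lambda-1}r$ users. Also $|I_{c,b}|\le B\binom{\Lambda-1}{r-1}$. The expected number of exceptional triples for this member is at most
$$s_bB\binom{\Lambda-1}{r-1}\Big/\binom{\Lambda-1}r=\frac{s_bBr}{\Lambda-r}.$$

If $c$ is a private cache, then $|I_{c,b}|\le B$. Each other user of $\mathcal S_b$ is uniform among the users that share exactly $r-j$ access caches with the owner of $c$, for some $j\in[1,r]$. There are $\binom rj\binom{\Lambda-r}j\ge\Lambda-r$ such users, because $\Lambda>2r$. The same bound follows.

Hence some permutation has $E\le\frac{Br}{\Lambda-r}\sum_bk_bs_b$. For this permutation,
$$RB\ge\dim G-\dim\ker\Phi\ge\rho B-E.$$
This completes the proof of Theorem 4. ∎

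**Remark 3.** A profile allows the memories $\mu=\sum\lambda_b/k_b$, summed over access layers, and $\nu=\sum\lambda_b/k_b$, summed over private layers. Jensen's inequality for the convex functions $f(k)$ and $k(k-1)$ gives $\rho\ge R_S(\mu,\nu)$. Thus, for $N\ge K$ and $\Lambda\to\infty$, no fixed profile with linear delivery improves on Theorem 1.

## VII. Conclusions

We determined the optimal worst-case rate of the CMAP network under arbitrary placement within a factor of $e(r+1)+4$. The factor is at most $25$ when $s^*M_p/N\ge(1+\ln(r+1))/(r+1)$. Up to these factors, it suffices to divide each file between the two kinds of caches and serve the parts separately. For fixed layered MDS placements with linear delivery and $N\ge K$, we found the exact limiting rate.

Two questions remain open. First, we have not obtained a gap independent of $r$ for unrestricted schemes when the private caches are negligible. For large libraries the remaining factor is $r+1$, which at $r=1$ is the factor $2$ of [2]. Second, our scheme needs very large files, and we do not know how much of its gain survives at moderate subpacketization.
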